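\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{framed}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Customer Sharing in Economic Networks\\ with Independent Private Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller can reach other sellers' customers only if intermediaries pass on her offer and carry the commodity at a cost. The customer sharing mechanism (CSM) of Li, Hao, Zhao and Zhou makes the sale of one commodity truthful, efficient and budget balanced, provided that the seller knows every cost. We allow costs to be private and drawn independently from known bounded distributions of any shape. No prior on the buyers or the network is needed. Our tariff sharing mechanism (TSM) is individually rational and elicits values, costs and links in dominant strategies. Its expected revenue is at least that of the Vickrey auction among the seller's own customers. For any chosen $k\ge1$, its expected welfare is at least $1/(70e^k)$ times the expected optimum over trading chains with at most $k$ private costs. The base $e$ is optimal: no truthful, individually rational mechanism without an expected deficit can guarantee more than $(k+1)/e^k$. When all costs are known, TSM is exactly efficient and earns at least as much as CSM.
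\end{abstract}

\section{Introduction}
Platforms, dealers and carriers each serve customers whom an outside seller cannot see. To sell to those customers, the seller needs the intermediaries to announce the sale and to deliver the commodity. Building on the information diffusion mechanism \cite{li17}, Li et al.\ \cite{li18} designed the customer sharing mechanism (CSM) for this task. On every network, CSM is efficient, individually rational (IR) and incentive compatible (IC), and it earns at least the revenue of the Vickrey auction among the seller's own customers.

These guarantees assume that the seller knows each intermediary's cost. Yet a carrier's spare capacity, or a dealer's loss from giving away a customer, is usually known only to her. As Li et al.\ point out, one private cost already makes the properties incompatible, by the Myerson--Satterthwaite theorem \cite{ms83}. This leaves open how much of their theorem can be kept.

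In this paper, we answer this question for private costs that are independent and have known bounded distributions. The buyers' values and the network remain arbitrary. We propose the tariff sharing mechanism (TSM), which has an integer parameter $k\ge1$, and prove the following.
\begin{itemize}
\item TSM is IR and IC in dominant strategies, and its expected revenue is at least the Vickrey revenue (Theorems \ref{t:ic} and \ref{t:rev}).
\item If no cost is private, TSM is deterministic and efficient and earns at least as much as CSM (Corollary \ref{c:csm}). The guarantees of \cite{li18} are thus a special case.
\item In expectation, TSM obtains a $1/(70e^k)$ fraction of the best welfare available on chains with at most $k$ private costs (Theorem \ref{t:sw}). The fraction depends neither on the network nor on the distributions.
\item Both relaxations are necessary. An IC and IR mechanism cannot guarantee more than $(k+1)/e^k$ without an expected deficit. It cannot guarantee any positive fraction if it must never run a deficit (Theorem \ref{t:lim}).
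\end{itemize}
The optimal guarantee is therefore $e^{-k}$, up to a factor $O(k)$.

Later work on diffusion auctions with transaction costs treats weighted graphs \cite{li19} and multiple units \cite{li22}, again with known costs. Our bonus for intermediaries with known costs adapts the reward of \cite{li22}. Yenmez \cite{yen26} computes the subsidy needed for exact efficiency in buyer--seller networks. Virtual costs are due to Myerson \cite{my81} and were applied to buying a path in a known graph in \cite{ess04}.

The work closest to ours concerns bilateral trade. Blumrosen and Mizrahi \cite{bm16} obtained $1/e$ of the optimal gains under a hazard rate condition and proved an upper bound of $2/e$, which is our upper bound for $k=1$. Deng et al.\ \cite{dmsw22} obtained a constant fraction for all independent distributions, and Fei \cite{fei22} improved the constant. Babaioff et al.\ \cite{brtw26} extended such guarantees to matching markets. In the last three works each trade has two parties, and priors on both sides are used. Here a trade has many parties, the links are private, and there is no prior on the buyers. We borrow two ideas from this literature: valuing one party truly and the other virtually \cite{bcwz17}, and rescaling quantiles \cite{dmsw22,fei22}. We add a joint rescaling of all the nodes on a chain, which gives the base $e$, and a pair of tariffs that removes the need for a prior on the buyers. That trade can break down when many privately informed parties must agree goes back at least to \cite{mp90}.

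Section 2 sets out the model. Section 3 studies virtual costs and shows why they do not suffice. Section 4 presents TSM, proves its properties and gives the upper bounds. Section 5 concludes.

\section{The Model}
A seller $s$ offers one commodity in a finite network of \emph{buyers} and \emph{intermediate nodes}. Buyer $j$ has a private value $b_j\ge0$ and informs nobody. Intermediate node $i$ has a private neighbour set $r_i$ and may share the sale with any subset $r_i'\subseteq r_i$. She bears a cost $c_i\ge0$ if the commodity passes through her. The seller informs her neighbours $r_s$, and only informed agents take part.

An intermediate node is \emph{public} if the seller learns her cost when she joins, as in \cite{li18}. She is \emph{private} if the seller learns only its distribution. Let $K$ be the set of private nodes. Their costs are independent.

We describe the distribution of $c_i$ by its quantile function $\gamma_i:(0,1]\to[0,\infty)$, which is nondecreasing and left-continuous. Atoms and gaps are allowed. The possible costs, and the admissible cost reports, are the values of $\gamma_i$. The mechanism converts a report $c_i'$ into a \emph{rank} $z_i$, drawn uniformly from the interval or single point $\gamma_i^{-1}(c_i')$. Under truthful reporting the ranks are independent and uniform on $(0,1]$, and $c_i=\gamma_i(z_i)$.

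\begin{defn}
A \emph{trading chain} $P$ is a simple path of reported links from $s$ to a buyer. Let $K_P$ be its set of private nodes, and let $w_P$ be its buyer's bid minus the costs of its public nodes. The empty chain, with $w_P=0$, stands for no sale. Given \emph{charges} $y_i\in[0,\infty]$ for the private nodes, the \emph{gain} of $P$ is $w_P-\sum_{i\in K_P}y_i$.
\end{defn}

With true bids and $y=c$, the gain is the social welfare of the trade. Ties between chains are always broken by an order fixed in advance.

A mechanism selects a chain and payments, possibly using random coins. Utilities are quasilinear. We write $u_i$ for the utility of agent $i$, $SW$ for the social welfare and $Rev$ for the seller's net receipts, so that $Rev=SW-\sum_iu_i$.

\begin{defn}
A mechanism is \emph{IC} if reporting the true value or cost and sharing with all neighbours maximizes each agent's utility. It is \emph{IR} if reporting the true value or cost gives nonnegative utility, whatever the agent shares. Both must hold for all reports of the others and all outcomes of the coins.
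\end{defn}

From now on the network and the buyers' values are fixed but arbitrary. Expectations are over the private costs and the coins, under truthful reporting.

\begin{defn}
A mechanism is \emph{weakly budget balanced in expectation} if $\E[Rev]\ge0$ for every network and every profile of values. The welfare benchmark is
\[
\OPT_k=\E\Big[\max_{P:\,|K_P|\le k}\Big(w_P-\sum_{i\in K_P}c_i\Big)\Big].
\]
\end{defn}

The number of public nodes on a chain is unrestricted. If no chain has more than $k$ private nodes, $\OPT_k$ is the expected welfare of the efficient allocation. The \emph{Vickrey revenue} $b^{(2)}$ is the second highest value among the buyers in $r_s$, or zero if there are fewer than two. We write $x^+=\max\{x,0\}$.

\section{Customer Sharing with Virtual Costs}
If CSM were run on reported costs, a node could profit by inflating the amount to be reimbursed. The usual remedy is to pay her the critical cost at which she drops out. To finance this payment, her reported cost must be marked up before chains are compared. We omit the index $i$ when discussing a single node.

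\begin{defn}
A \emph{tariff} is a nondecreasing function $g:(0,1]\to[0,\infty]$ from ranks to charges. An \emph{acceptance set} is a possibly empty set $L=[0,\tau)$ or $L=[0,\tau]$, with $\tau<\infty$. The \emph{critical rank} is $q(g,L)=\sup\{z:g(z)\in L\}$, where $\sup\emptyset=0$. For $q=q(g,L)$, the \emph{margin} and the \emph{rent} are
\[
\Delta(g,L)=\int_0^q\big(g(z)-\gamma(q)\big)dz,\qquad
U(q)=\int_0^q\big(\gamma(q)-\gamma(z)\big)dz .
\]
Both are zero when $q=0$.
\end{defn}

Suppose the node is used exactly when her charge lies in $L$, and is then paid $\gamma(q)$. The margin is the expected excess of her charge over her payment, and the rent is her expected utility. Note that $U$ is nondecreasing.

Let $R(q)=q\gamma(q)$ with $R(0)=0$, and let $\bar R$ be the greatest convex function below $R$ on $[0,1]$. The \emph{virtual tariff} $\psi$ is the left derivative of $\bar R$. It is Myerson's ironed virtual cost \cite{my81}. Put
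\[
S(\tau)=\int_0^1(\tau-\gamma(z))^+dz,\qquad V(\tau)=\int_0^1(\tau-\psi(z))^+dz .
\]
The following facts are standard.

\begin{lemma}\label{l:virt}
For all $q\in(0,1]$ and all $\tau$, we have $\int_0^q\psi\le q\gamma(q)$ and $V(\tau)\ge q(\tau-\gamma(q))$. Moreover, $\Delta(\psi,L)=0$ for every acceptance set $L$.
\end{lemma}
\begin{proof}
$R$ is nondecreasing and left-continuous, hence lower semicontinuous. So $\bar R$ is continuous, its epigraph is the convex hull of that of $R$, and $\int_0^q\psi=\bar R(q)\le R(q)$. It follows that $V(\tau)\ge\int_0^q(\tau-\psi)\ge q(\tau-\gamma(q))$.

If $L$ has endpoint $\tau$, then $q=q(\psi,L)$ is the smallest or the largest maximizer of $\tau q-\bar R(q)$. Thus $(q,\bar R(q))$ is an extreme point of the epigraph. This gives $\bar R(q)=R(q)$, so the margin is zero.
\end{proof}

The next lemma bounds the loss from charging the virtual tariff to all but one of the private nodes on a chain. For $\ell\in K_P$, define
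\[
G_{P,\ell}(z)=w_P-\gamma_\ell(z_\ell)-\sum_{i\in K_P\setminus\{\ell\}}\psi_i(z_i).
\]

\begin{lemma}\label{l:scale}
Let $n=|K_P|\ge1$. Let $A\subseteq(0,1]^K$ be measurable and closed under lowering the coordinates in $K_P$. Then
\[
\int_A\Big(w_P-\sum_{i\in K_P}\gamma_i(z_i)\Big)dz\le
\frac{e^n}{\sqrt{2\pi}}\cdot\frac1n\sum_{\ell\in K_P}\int_AG_{P,\ell}(z)^+dz .
\]
\end{lemma}
\begin{proof}
Take $n$ independent factors. The first equals $1/n$, and the $j$th is uniform on $((j-1)/n,\,j/n]$ for $2\le j\le n$. Assign them to the nodes of $K_P$ by an independent, uniformly random bijection. Let $\lambda_i$ be the factor of node $i$, and let $\ell$ be the node that gets the first factor. Set $\lambda_i=1$ outside $K_P$, and write $\lambda z$ for the coordinatewise product. We claim that
\begin{equation}\label{e:scale}
\int_A\Big(w_P-\sum_{i\in K_P}\gamma_i(z_i)\Big)dz\le\E_{\lambda,\ell}\int_AG_{P,\ell}(\lambda z)\,dz .
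\end{equation}
The terms $w_P$ agree, so it suffices to compare the amounts subtracted for each $i\in K_P$. Fix $z_{-i}$ such that the section of $A$ is nonempty. This section is an interval from $0$ to some $Q$. With probability $1/n$ we have $i=\ell$. The remaining mass of $\lambda_i$ has density $1$ on $(1/n,1]$. By Lemma \ref{l:virt}, the amount subtracted on the right is
\begin{align*}
&\frac1n\int_0^Q\gamma_i(x/n)\,dx+\int_{1/n}^1\int_0^Q\psi_i(tx)\,dx\,dt\\
&\qquad\le\int_0^{Q/n}\gamma_i(x)\,dx+\int_{1/n}^1Q\gamma_i(tQ)\,dt=\int_0^Q\gamma_i(x)\,dx .
\end{align*}
The last expression is the amount subtracted on the left. This proves (\ref{e:scale}).

Since $\lambda A\subseteq A$, a change of variables gives
\[
\int_AG_{P,\ell}(\lambda z)\,dz\le\Big(\prod_i\lambda_i^{-1}\Big)\int_AG_{P,\ell}(z)^+dz .
\]
The product does not depend on the bijection, so it is independent of $\ell$, which is uniform on $K_P$. Using $\ln\frac j{j-1}\le1/\sqrt{j(j-1)}$ and Stirling's inequality, we get
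\[
\E\prod_i\lambda_i^{-1}=n^n\prod_{j=2}^n\ln\frac j{j-1}\le\frac{n^{n+1/2}}{n!}\le\frac{e^n}{\sqrt{2\pi}} .\qedhere
\]
\end{proof}

The exempt node in Lemma \ref{l:scale} cannot be dispensed with. Consider one private node who links the seller to one buyer of value $1$. Let $\gamma(z)=0$ for $z\le\eta$ and $\gamma(z)=1-\eta/(2z)$ otherwise. The unique maximizer of $q(1-\gamma(q))$ is $\eta$, so under the virtual tariff trade occurs only when $z\le\eta$. The expected welfare is $\eta$, whereas the optimum is $\eta+\frac\eta2\ln\frac1\eta$. The ratio tends to zero with $\eta$. On the other hand, charging a node only her true cost can give a negative margin. The next section resolves this conflict.

\section{Tariff Sharing Mechanism}
We add two tariffs to the virtual one. The \emph{spending} tariff recovers the welfare that the virtual tariff misses, and the \emph{saving} tariff pays for it. For one private node, define
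\begin{gather*}
q_n=16^{-n},\quad p_n=\gamma(q_n)\quad(n\ge0),\qquad \delta_n=q_n(p_{n-1}-p_n)\quad(n\ge1),\\
D_j=\sum_{n>j}\delta_n,\qquad M_j=\max_{n>j}\delta_n\quad(j\ge0).
\end{gather*}
The $\delta_n$ are nonnegative and summable. Hence $D_j$ and $M_j$ are nonincreasing and tend to zero.

\begin{defn}
A \emph{pointer} is a nondecreasing map $J$ on the nonnegative integers with $J(j)>j$. Its tariff is
\[
g_J(z)=\begin{cases}p_j&\text{if }q_{J(j+1)}<z\le q_{J(j)},\\ \infty&\text{if }z>q_{J(0)}.\end{cases}
\]
The \emph{saving tariff} $g^{sv}$ and the \emph{spending tariff} $g^{sp}$ are given by the pointers
\begin{align*}
J^{sv}(j)&=\max\{n>j:\delta_n\ge M_j/2\},\\
J^{sp}(j)&=\max\{n>j:D_{n-1}\ge D_j/2\},
\end{align*}
where both are set to $j+1$ if $M_j=0$.
\end{defn}

Both maps are nondecreasing. Indeed, if $J(j)>j+1$, then $M_{j+1}>0$ and $J(j)$ is still eligible at $j+1$. Otherwise $J(j)=j+1<J(j+1)$. Note also that if $j$ is the least index with $p_j\in L$, then $q(g_J,L)=q_{J(j)}$.

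In the mechanism, the charge of a public node is her cost. We write $W^*$ for the largest gain of a chain under the mechanism's charges, and $W^*_{-i}$ for the largest gain of a chain that avoids agent $i$. Thus $W^*\ge W^*_{-i}\ge0$. For a public node $i$, let $\sigma_i$ be the second highest bid among the buyers in $r_i'$, minus the least total charge of a path from $s$ up to and including $i$. Set $\sigma_i=-\infty$ if $r'_i$ contains fewer than two buyers.

\begin{framed}
\noindent\textbf{Tariff Sharing Mechanism (TSM) with parameter $k\ge1$}
\begin{itemize}
\item \textbf{Charges:} Let $\varepsilon=1/(2k+2)$. For each private node $i$, independently draw $g_i$ to be $\psi_i$, $g_i^{sv}$ or $g_i^{sp}$ with probabilities $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. Her charge is $y_i=g_i(z_i)$.
\item \textbf{Allocation policy:} Select the chain $P^*$ with the largest gain.
\item \textbf{Payment policy:}
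\begin{itemize}
\item The winning buyer $m$, if any, pays $W^*_{-m}$ plus all charges on $P^*$.
\item A private node $i$ on $P^*$ receives $\theta_i=\gamma_i(\bar z_i)$. Here $\bar z_i$ is the supremum of the ranks at which she would be on the selected chain, with everything else fixed.
\item A public node $i$ receives the \emph{bonus} $(\sigma_i-W^*_{-i})^+$, plus $c_i$ if she is on $P^*$.
\item There are no other payments.
\end{itemize}
\end{itemize}
\end{framed}

A node's tariff depends only on her own distribution and on her own coins. In particular, sharing the sale cannot change anyone's tariff.

\begin{theorem}\label{t:ic}
TSM is individually rational and incentive compatible.
\end{theorem}
\begin{proof}
Fix the coins and the reports of everyone except $i$. The chains that avoid $i$, and their gains, do not depend on $i$'s report.

1. Let $i$ be a buyer. Her price is $W^*_{-i}$ plus the least total charge of a chain to her, and it does not depend on her bid. She wins if she bids above this price and loses if she bids below it. So a truthful bid is optimal and gives nonnegative utility.

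2. Let $i$ be a public node. Her utility is her bonus, which is nonnegative. A path to $i$ uses none of her outgoing links, so $\sigma_i$ is nondecreasing in $r_i'$. Full sharing is therefore optimal.

3. Let $i$ be a private node. She is selected exactly when some chain through her beats the best chain that avoids her. For fixed $r_i'$, this happens when her charge lies in an acceptance set $L_i$ that depends neither on her cost report nor on her tariff. Hence $\bar z_i=q(g_i,L_i)$. Enlarging $r_i'$ only adds chains through $i$, so $L_i$ and $\bar z_i$ can only grow.

If $\bar z_i=0$, her utility is zero for every cost report. Otherwise every cost report yields either $0$ or $\gamma_i(\bar z_i)-c_i$. Suppose she reports truthfully. If she is selected, then $z_i\le\bar z_i$ and so $c_i\le\gamma_i(\bar z_i)$. If she is not, then $z_i\ge\bar z_i$ and so $c_i\ge\gamma_i(\bar z_i)$. Thus the truthful report yields $(\gamma_i(\bar z_i)-c_i)^+$. This is nonnegative, optimal for the given $r_i'$, and largest when $r_i'=r_i$.
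\end{proof}

We now show that the saving tariff covers any loss of the spending tariff, whatever acceptance set the rest of the market produces.

\begin{lemma}\label{l:margin}
For every acceptance set $L$, $\Delta(g^{sv},L)+\Delta(g^{sp},L)\ge0$.
\end{lemma}
\begin{proof}
If no $p_j$ lies in $L$, both margins are zero. Otherwise let $j$ be the least index with $p_j\in L$. For any pointer $J$ and any $z\le q_{J(j)}$,
\[
p_j-g_J(z)=\sum_{n>j}(p_{n-1}-p_n)\,\mathbf 1[z\le q_{J(n)}].
\]
Integrating and using $p_j\ge p_{J(j)-1}$ gives
\[
\Delta(g_J,L)=q_{J(j)}(p_j-p_{J(j)})-C(J)\ge\delta_{J(j)}-C(J),
\]
where $C(J)=\sum_{n>j}\delta_n16^{\,n-J(n)}$. Put $M=M_j$. If $M=0$, then $C(J)=0$ and we are done. So assume $M>0$.

\emph{The saving pointer.} For each integer $t\ge0$, group the indices $n>j$ with $2^{-t-1}M<M_{n-1}\le2^{-t}M$. An index in no group has $\delta_n=0$. Within group $t$, every $\delta_n$ is at most $2^{-t}M$.

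A nonempty group is a finite interval. Its last index $h$ satisfies $M_h\le2^{-t-1}M<M_{h-1}$, so $\delta_h>2^{-t-1}M$. For every other $n$ in the group we therefore have $\delta_h\ge M_n/2>0$, and so $J^{sv}(n)\ge h$. Also $J^{sv}(h)\ge h+1$. The group thus contributes at most $2^{-t}M(\frac1{15}+\frac1{16})$. Summing over $t$ gives $C(J^{sv})\le4M/15$.

\emph{The spending pointer.} Let $n>j$. If $D_n>0$, maximality gives $D_{J^{sp}(n)}<D_n/2$, and hence
\[
(J^{sp}(n)-n)M\ge D_n-D_{J^{sp}(n)}>D_n/2 .
\]
The resulting bound $J^{sp}(n)-n>D_n/(2M)$ also holds if $D_n=0$.

For each integer $t\ge0$, group the indices $n>j$ with $2tM\le D_n<2(t+1)M$. They form an interval on which $J^{sp}(n)-n\ge t+1$. Their $\delta_n$ sum to at most $3M$, because the first is at most $M$ and the others telescope to at most $2M$. Therefore $C(J^{sp})\le3M\sum_{t\ge0}16^{-t-1}=3M/15$.

Since $\delta_{J^{sv}(j)}\ge M/2$, the two margins sum to at least $M/2-7M/15>0$.
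\end{proof}

\begin{theorem}\label{t:rev}
For every network and every profile of values, TSM satisfies $\E[Rev]\ge b^{(2)}$. In particular, it is weakly budget balanced in expectation.
\end{theorem}
\begin{proof}
For a private node $i$, condition on the ranks and tariffs of the others. This fixes $L_i$. By Lemmas \ref{l:virt} and \ref{l:margin},
\begin{equation}\label{e:margin}
\E\big[(y_i-\theta_i)\mathbf 1[i\in P^*]\big]=\E[\Delta(g_i,L_i)]\ge0 .
\end{equation}
It therefore suffices to show that, in every outcome,
\begin{equation}\label{e:rev}
Rev\ge b^{(2)}+\sum_{i\in K_{P^*}}(y_i-\theta_i).
\end{equation}
If there is no sale, then $W^*=0$. Hence $b^{(2)}$ and all bonuses vanish, and (\ref{e:rev}) holds. If buyer $m$ wins, then
\[
Rev=W^*_{-m}-\sum_{i\text{ public}}(\sigma_i-W^*_{-i})^++\sum_{i\in K_{P^*}}(y_i-\theta_i),
\]
and $W^*_{-m}\ge b^{(2)}$.

A positive bonus is the length of the interval $(W^*_{-i},\sigma_i]$. This interval lies in $(b^{(2)},W^*_{-m}]$, because direct sales avoid $i$ and one of $i$'s two highest bidders is not $m$.

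These intervals are pairwise disjoint. To see this, take two nodes $i,i'$ with positive bonuses and a cheapest path to $i$. If it avoids $i'$, then $\sigma_i\le W^*_{-i'}$. Otherwise, as charges are nonnegative, its initial part is a cheapest path to $i'$. That part avoids $i$, so $\sigma_{i'}\le W^*_{-i}$. The bonuses thus total at most $W^*_{-m}-b^{(2)}$, which proves (\ref{e:rev}).
\end{proof}

\begin{corollary}\label{c:csm}
If all intermediate nodes are public, TSM is deterministic, efficient, IR and IC, and $Rev\ge b^{(2)}$. With the same tie-breaking, its revenue is at least that of CSM.
\end{corollary}
\begin{proof}
All charges equal costs, so only the last claim needs proof. Buyers pay the same in both mechanisms. CSM gives every intermediate node a nonnegative utility. If $i$ can change the winner, this utility is $W'-W^*_{-i}$, where $W'$ is the optimal welfare after she omits a smallest set of neighbours that changes the winner \cite{li18}.

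Suppose $i$ has a positive bonus. Then some buyer $j\ne m$ in $r_i'$ is reached directly from $i$ by a chain with gain at least $\sigma_i>W^*_{-i}$. So $i$ can change the winner by sharing only with $j$. A smallest set that changes the winner does not contain $j$, since restoring the link to $j$ cannot make $m$ win. Hence $W'\ge\sigma_i$, and no bonus exceeds the corresponding utility in CSM.
\end{proof}

The next lemma says that the welfare missed by the virtual tariff reappears as rent under the spending tariff.

\begin{lemma}\label{l:rent}
If an acceptance set $L$ contains $[0,\tau)$, then
\[
S(\tau)\le48\,V(\tau)+32\,U\big(q(g^{sp},L)\big).
\]
\end{lemma}
\begin{proof}
If no $p_j$ is below $\tau$, then $S(\tau)=0$. Otherwise let $j$ be the least index with $p_j<\tau$. Lemma \ref{l:virt} gives $q_n(\tau-p_n)\le V(\tau)$ for all $n$. In particular, $M_j\le V(\tau)$.

We have $S(\tau)=\int_0^\tau\Pr[c<x]\,dx$. The integrand is zero for $x\le\lim_n p_n$. It is at most $16q_n$ on $(p_n,p_{n-1}]$ and at most $16q_j$ on $(p_j,\tau]$. Hence
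\[
S(\tau)\le16q_j(\tau-p_j)+16D_j\le16V(\tau)+16D_j .
\]
Let $h=J^{sp}(j)$. Since $p_j\in L$, we have $q(g^{sp},L)\ge q_h$. For $z\le q_h$,
\[
p_h-\gamma(z)\ge\sum_{n>h}(p_{n-1}-p_n)\mathbf 1[z\le q_n].
\]
Integrating gives
\[
U\big(q(g^{sp},L)\big)\ge U(q_h)\ge D_h=D_{h-1}-\delta_h\ge D_j/2-V(\tau).
\]
Substituting this bound on $D_j$ proves the lemma.
\end{proof}

\begin{theorem}\label{t:sw}
For every network and every profile of values, TSM with parameter $k$ satisfies
\[
\E[SW]\ge\max\Big\{\OPT_0,\ \frac{\OPT_k}{70\,e^k}\Big\}.
\]
\end{theorem}
\begin{proof}
We have $SW=W^*+\sum_{i\in K_{P^*}}(y_i-\theta_i)+\sum_{i\in K}u_i$. By (\ref{e:margin}),
\begin{equation}\label{e:sw}
\E[SW]\ge\E[W^*]+\sum_{i\in K}\E[u_i].
\end{equation}
Since $W^*\ge\OPT_0$ and $u_i\ge0$ in every outcome, the first bound follows.

For the second bound, put $\beta=1-2\varepsilon=k/(k+1)$, and call a chain \emph{short} if $|K_P|\le k$. For $i\in K$, define
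\[
\tau_i=\max_{P\ni i\text{ short}}\Big(w_P-\sum_{j\in K_P\setminus\{i\}}y_j\Big)-W^*_{-i},
\]
where an empty maximum is $-\infty$. Both $\tau_i$ and $L_i$ are determined by the ranks and tariffs of the others, and $L_i\supseteq[0,\tau_i)$. Let $X=\sum_{i\in K}(\tau_i-c_i)^+$. We proceed in two steps.

1. \emph{Bounding $\OPT_k$ by $W^*$ and $X$.} For a short chain $P$, let $A_P$ be the set of rank profiles at which $P$ is the best short chain under the true costs. These sets partition $(0,1]^K$. Lowering a rank in $K_P$ raises the welfare of $P$ at least as much as that of any other chain. So $A_P$ is closed under lowering these ranks.

Suppose $n=|K_P|\ge1$, and fix $z$ and $\ell\in K_P$. With probability at least $\beta^{k-1}$, all nodes of $K_P\setminus\{\ell\}$ draw the virtual tariff. In that event $G_{P,\ell}(z)\le W^*_{-\ell}+\tau_\ell-c_\ell$. Therefore
\[
\beta^{k-1}G_{P,\ell}(z)^+\le\E\big[W^*+(\tau_\ell-c_\ell)^+\,\big|\,z\big].
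\]
Lemma \ref{l:scale}, together with $e^n\le e^k$ and $e^n/n\le e^k/k$, now yields
\[
\beta^{k-1}\int_{A_P}\Big(w_P-\sum_{i\in K_P}\gamma_i(z_i)\Big)dz\le
\frac{e^k}{\sqrt{2\pi}}\int_{A_P}\E\Big[W^*+\frac Xk\,\Big|\,z\Big]dz .
\]
This also holds when $K_P=\emptyset$, because $w_P\le W^*$ and $e>\sqrt{2\pi}$. Summing over $P$ gives
\begin{equation}\label{e:opt}
\beta^{k-1}\OPT_k\le\frac{e^k}{\sqrt{2\pi}}\Big(\E[W^*]+\frac{\E[X]}k\Big).
\end{equation}

2. \emph{Bounding $X$.} Condition on the ranks and tariffs of all nodes except $i$. The expectation of $(\tau_i-c_i)^+$ is $S_i(\tau_i)$. That of $(\tau_i-y_i)^+$ is at least $\beta V_i(\tau_i)$, and that of $u_i$ is at least $\varepsilon\,U_i(q(g_i^{sp},L_i))$. By Lemma \ref{l:rent},
\[
\E[X]\le\frac{48}\beta\,\E\Big[\sum_{i\in K}(\tau_i-y_i)^+\Big]+\frac{32}\varepsilon\sum_{i\in K}\E[u_i].
\]
If $\tau_i>y_i$, then some short chain through $i$ has a larger gain than every chain that avoids $i$. So $i$ lies on the short chain of largest gain, and there are at most $k$ such nodes. For each of them, $\tau_i-y_i\le W^*-W^*_{-i}\le W^*$. Hence $\sum_i(\tau_i-y_i)^+\le kW^*$.

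Insert these bounds into (\ref{e:opt}) and multiply by $\beta$. Since $\beta/(\varepsilon k)=2$, inequality (\ref{e:sw}) gives
\[
\beta^k\,\OPT_k\le\frac{e^k}{\sqrt{2\pi}}\Big(49\,\E[W^*]+64\sum_{i\in K}\E[u_i]\Big)\le\frac{64\,e^k}{\sqrt{2\pi}}\,\E[SW].
\]
Finally, $\beta^k\ge1/e$ and $64e/\sqrt{2\pi}<70$.
\end{proof}

It remains to show that the base $e$ and the expectation in the budget constraint are both necessary. Say that a mechanism \emph{guarantees} $\rho$ if $\E[SW]\ge\rho\,\OPT_k$ for all cost distributions and all values. Part (b) below is essentially known from bilateral trade \cite{hr87,bd21}, and we include a proof for completeness.

\begin{theorem}\label{t:lim}
Let the network be a line formed by the seller, $k\ge1$ private nodes and one buyer. Let an IC and IR mechanism guarantee $\rho$ on this network.
\begin{itemize}
\item[(a)] If it is weakly budget balanced in expectation, then $\rho\le(k+1)e^{-k}$.
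\item[(b)] If $Rev\ge0$ in every outcome, then $\rho\le0$.
\end{itemize}
\end{theorem}
\begin{proof}
The hypotheses hold for every value $b$ of the buyer, so they also hold on average over a random $b$.

(a) Let $n=k+1$ and $a\ge1$. Let $x_0,\dots,x_k$ be independent with distribution function $x^a$ on $[0,1]$. Set $b=1-x_0$, $c_i=x_i$ and $T=\sum_{i=0}^kx_i$. Let $Y$ indicate trade, so that $SW=Y(1-T)$.

By IC, IR and the envelope formula \cite{my81}, $\E[u_i\mid x_i]\ge\int_{x_i}^1\E[Y\mid x_i=x]\,dx$. Changing the order of integration gives $\E[u_i]\ge\E[Yx_i]/a$. Budget balance therefore implies $\E[Y(1-T-T/a)]\ge0$. Adding $k$ times this quantity to $\E[SW]$ gives
\[
\E[SW]\le n\,\E[(1-T/t)^+],\qquad t=\Big(1+\frac k{na}\Big)^{-1}.
\]
For $x\le1$, scaling shows that $\Pr[T\le x]=x^{na}\Pr[T\le1]$. Hence $\E[(1-T/t)^+]=t^{na}\,\E[(1-T)^+]$. The last expectation is the average of $\OPT_k$. So $\rho\le nt^{na}$, which tends to $(k+1)e^{-k}$ as $a\to\infty$.

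(b) Let all nodes but one have cost zero with certainty. Let the remaining cost have density proportional to $e^{ac}$ on $[0,1]$, and let $b$ independently have density proportional to $e^{-ab}$ on $[0,1]$.

Fix the coins, and suppose trade occurs at $(b,c)$ and at $(b',c')$. By IC, trade persists when the value rises or the cost falls. At the profile $(\max\{b,b'\},\min\{c,c'\})$, the buyer could thus still trade by bidding $\min\{b,b'\}$, and the node by reporting $\max\{c,c'\}$. By IC and IR, the buyer pays at most the former amount and the node receives at least the latter. As $Rev\ge0$, we get $\max\{c,c'\}\le\min\{b,b'\}$. Hence there is a price $p$ such that trade occurs only if $c\le p\le b$.

Up to a common normalizing factor, the average welfare is then at most $\int_0^\infty x^2e^{-ax}dx=2/a^3$. The average optimum is $\int_0^1x(1-x)e^{-ax}dx$, which is asymptotic to $1/a^2$. Letting $a\to\infty$ finishes the proof.
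\end{proof}

We close with an example. The seller has two buyers of her own, with values $3$ and $2$. She also knows a private node $A$, whose buyers have values $10$ and $7$. The cost of $A$ is uniform on $[0,4]$ and equals $1$. Suppose $A$ draws the virtual tariff, which here doubles her cost. The four chains then have gains $3$, $2$, $8$ and $5$, so the buyer of value $10$ wins and pays $5+2=7$. Node $A$ remains selected while $10-2c_A'>3$, so she receives $3.5$. Had she hidden the winner, she would have received only $2$. The seller keeps $3.5$, compared with a Vickrey revenue of $2$.

\section{Conclusions}
We have extended customer sharing to independent private costs with known bounded distributions. TSM keeps dominant strategies, individual rationality and, in expectation, the Vickrey revenue. It uses no prior on the buyers or the network, and it retains the guarantees of CSM when all costs are public. In the worst case, each additional private cost on a chain reduces the attainable share of welfare by an asymptotic factor of $e$, and TSM achieves this rate.

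Several questions remain. Our bounds $1/(70e^k)$ and $(k+1)/e^k$ differ by a factor linear in $k$, and we do not know the exact order. Both the revenue and the welfare analysis use independence, so correlated costs need other ideas. It would also be useful to learn the tariffs from samples, and to sell several commodities through nodes whose costs are private.

\end{document}
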